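\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Scaling limits for the vanishing-decaying model]
{A short proof of the transfer matrix and eigenfunction limits for 1d random
Schr\"odinger operators with mixed vanishing-decaying potential}
\author{Claude}
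\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H_n$ be the random Schr\"odinger operator
\[
(H_n\psi)_\ell=\psi_{\ell-1}+\psi_{\ell+1}
+\frac{\sigma\omega_\ell}{n^{\eta}(n+1-\ell)^{1/2-\eta}}\psi_\ell,
\qquad \psi_0=\psi_{n+1}=0,
\]
where $0<\eta\le\frac12$ and the $\omega_\ell$ are independent, with mean $0$,
variance $1$ and bounded third absolute moments. Han found the SDE limit of its
transfer matrices and the limiting shape of a uniformly chosen eigenfunction. We
give short, self-contained proofs of both theorems. The first follows from the
classical invariance principle and one $L^2$ estimate. For the second we follow
the $j$-th eigenvalue, centered at the $j$-th eigenvalue of the free operator.
This removes the need for point process convergence, Wegner-type bounds and a
local-to-global argument. It also gives the shape of the $j$-th eigenfunction for
deterministic $j$, provided $j/n$ has a limit in $(0,1)\setminus\{\frac12\}$.
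\end{abstract}

\maketitle

\section{Introduction}

Kritchevski, Valk\'o and Vir\'ag \cite{KVV} studied the operator
\[
(H_n\psi)_\ell=\psi_{\ell-1}+\psi_{\ell+1}+v_{\ell,n}\psi_\ell,
\qquad 1\le \ell\le n,\qquad \psi_0=\psi_{n+1}=0,
\]
for the critical potentials $\sigma\omega_\ell/\sqrt n$ (the \textbf{vanishing
model}) and $\sigma\omega_\ell/\sqrt\ell$ (the \textbf{decaying model}). They
obtained diffusion limits for the transfer matrices and point process limits for
the bulk eigenvalues. Rifkind and Vir\'ag \cite{RV} then found the shape of a
typical eigenfunction of the vanishing model. Continuum analogues are due to
Nakano \cite{N} and to Dumaz and Labb\'e \cite{DL}. Ducatez \cite{D1,D2} related
this shape to exact finite-volume formulas, which require the potential to have a
density.

Han \cite{Han} extended the results of \cite{KVV,RV} to the \textbf{mixed
vanishing-decaying model}
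\begin{equation}\label{model}
v_{\ell,n}=\frac{\sigma\omega_\ell}{n^\eta(n+1-\ell)^{\frac12-\eta}}
=\frac{\sigma\omega_\ell}{\sqrt n}\,g\Big(\frac{\ell-1}{n}\Big),
\qquad g(t):=(1-t)^{\eta-\frac12}.
\end{equation}
The main result there is the shape theorem \cite[Theorem 1.5]{Han}, which rests
on the transfer matrix limit \cite[Theorem 1.1]{Han}. (Numbering in cited papers
follows the arXiv versions.) We give simpler proofs of both, under the same
assumptions. Thus, throughout, $\sigma>0$, $\eta\in(0,\frac12]$, and the
$\omega_\ell$ are independent real random variables with
\[
\E\omega_\ell=0,\qquad \E\omega_\ell^2=1,\qquad \sup_\ell\E|\omega_\ell|^3<\infty .
\]
Note that $g\ge1$ is nondecreasing and belongs to $L^2[0,1]$.

\subsection{The limit of the transfer matrices}

For $E=2\cos k$ with $0<k<\pi$, put $z=e^{ik}$ and
$\rho=1/\sin k=(1-E^2/4)^{-1/2}$. Let
\[
T(x)=\begin{pmatrix}x&-1\\1&0\end{pmatrix},\qquad
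Z=\frac{i\rho}{2}\begin{pmatrix}\bar z&-z\\1&-1\end{pmatrix},\qquad
Z^{-1}=\begin{pmatrix}1&-z\\1&-\bar z\end{pmatrix},
\]
so that $T(E)=Z\operatorname{diag}(\bar z,z)Z^{-1}$. We let the reference energy
$E_n\in(-2,2)$ depend on $n$, and write $k_n,z_n,\rho_n,Z_n$ for the quantities
attached to it. For $\lambda\in\C$ and $\ell\le n$ define
\[
\epsilon_\ell=\frac{\lambda}{\rho_n n}-v_{\ell,n},\qquad
Q^\lambda_\ell=T(E_n)^{-\ell}\,T(E_n+\epsilon_\ell)\cdots T(E_n+\epsilon_1),
\qquad Q_0^\lambda=I.
\]
We write $|\cdot|$ for the Hilbert--Schmidt norm of a matrix.

\begin{theorem}\label{thm:transfer}
Let $\cB,\cB_2,\cB_3$ be independent standard real Brownian motions. Suppose
either that $E_n\to E$ with $0<|E|<2$, and put $\cW=(\cB_2+i\cB_3)/\sqrt2$, or
that $E_n=E=0$ for all $n$, and put $\cW=i\cB_2$. Then
\begin{equation}\label{sde}
dQ^\lambda=\frac12Z\left(\begin{pmatrix}i\lambda&0\\0&-i\lambda\end{pmatrix}dt
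+\sigma\rho\,g(t)\begin{pmatrix}i\,d\cB&d\cW\\d\overline{\cW}&-i\,d\cB\end{pmatrix}
\right)Z^{-1}Q^\lambda,\qquad Q^\lambda(0)=I,
\end{equation}
has a unique strong solution, with a version that is continuous on
$\C\times[0,1]$ and entire in $\lambda$. Copies of the $H_n$ and of the Brownian
motions can be defined on one probability space so that, for every $R<\infty$,
\begin{equation}\label{conv}
\sup_{|\lambda|\le R}\ \sup_{0\le t\le1}
\big|Q^\lambda_{\fl{nt}}-Q^\lambda(t)\big|\longrightarrow0
\quad\text{in probability.}
\end{equation}
\end{theorem}

With $E_n=E$ this contains \cite[Theorem 1.1]{Han}, which asserts convergence in
distribution for finitely many $\lambda$, uniformly on $[0,1-\varepsilon]$.

\subsection{The limit of the eigenvalues}

For $0<|E|<2$ let $\theta^\lambda(t)$, $\lambda\in\R$, be the jointly continuous
solution of
\begin{equation}\label{theta}
d\theta^\lambda=\lambda\,dt+\sigma\rho\,g(t)
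\big(d\cB+\Im[e^{-i\theta^\lambda}d\cW]\big),\qquad\theta^\lambda(0)=0,
\end{equation}
and let $\eta Sch=\{\lambda\in\R:\theta^\lambda(1)\in2\pi\Z\}$. We do not use the
next statement, but it comes at almost no extra cost.

\begin{corollary}\label{cor:points}
Fix $0<|E|<2$ and let $\Lambda_n$ be the spectrum of $\rho n(H_n-E)$. Then
$\Lambda_n-\arg(z^{2n+2})$ converges in distribution to $\eta Sch$.
\end{corollary}

\begin{remark}
In \cite[Corollary 1.4]{Han} there is a further shift by $\pi$. The form above is
the one that agrees with \cite[Lemma 5.1]{Han} and with the free case. Indeed, for
$\sigma=0$ we have $\eta Sch=2\pi\Z$, and the points of $\Lambda_n$ in a bounded
window are $2(n+1)k-2\pi j+o(1)$ with $j\in\Z$.
\end{remark}

\subsection{The shape of the eigenfunctions}

Let $\mu_1>\dots>\mu_n$ be the eigenvalues of $H_n$, and let $\psi^\mu$ be a
normalized eigenvector for the eigenvalue $\mu$. Finite measures on $[0,1]$ carry
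the weak topology. Let $U$ be uniform on $[0,1]$ and let $\cZ$ be an independent
standard two-sided Brownian motion. For $|E|<2$ set
\[
V(t)=\frac{\sigma^2\rho^2}{2}\int_0^tg(s)^2ds
=\frac{\sigma^2\rho^2}{4\eta}\big[1-(1-t)^{2\eta}\big],
\]
and let $\nu_E$ be the random probability measure on $[0,1]$ with density
proportional to
\begin{equation}\label{shape}
\exp\Big(\cZ_{V(t)-V(U)}-\tfrac12|V(t)-V(U)|\Big).
\end{equation}

\begin{theorem}\label{thm:shape}
The following limits hold in distribution.
\begin{enumerate}
\item Let $j_n$ be deterministic with
$j_n/n\to\kappa\in(0,1)\setminus\{\frac12\}$. With $\mu=\mu_{j_n}$ and
$E=2\cos\pi\kappa$,
\begin{equation}\label{shapeconv}
\big(\mu,\ n|\psi^\mu(\fl{nt})|^2dt\big)\Rightarrow(E,\nu_E).
\end{equation}
\item Let $\mu$ be a uniformly chosen eigenvalue of $H_n$. Then
\eqref{shapeconv} holds, where now $E$ has the arcsine law on $(-2,2)$ and is
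independent of $(U,\cZ)$.
\end{enumerate}
\end{theorem}

Part (2) is \cite[Theorem 1.5]{Han}, and for $\eta=\frac12$ it is
\cite[Theorem 1.1]{RV}. We have not seen part (1) in the literature.

\subsection{Comparison with the earlier proofs}

The proofs in \cite{RV,Han} consider all eigenvalues in a microscopic window
around a fixed energy. They show that the eigenvalue--eigenvector pairs converge
as a point process, and compute the intensity of the limit. To pass to
expectations they bound the $3/2$-th moment of the number of eigenvalues in the
window. They then average over the window's position, with a separate estimate
near the spectral edges. A similar scheme is used in \cite{N}.

We fix the index $j$ instead, and take $E_n=2\cos\frac{\pi j}{n+1}$. The $j$-th
eigenvalue is then the unique zero of an increasing function, so it converges as
soon as that function does. Averaging over $j$ is bounded convergence. The point
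process, the moment bound, the window average and the edge estimate all drop out.

For the transfer matrices, \cite{Han} invokes the diffusion approximation for
Markov chains from \cite{KVV}. Uniformity in $\lambda$, analyticity of the limit
and the endpoint $t=1$ require further arguments there. Here one estimate,
Lemma \ref{lem:euler}, replaces all of these.

Several ingredients are borrowed. The matrices $Q_\ell^\lambda$ and the shift
invariance in Lemma \ref{lem:law} come from \cite{KVV}. The averaging of
oscillations in Lemma \ref{lem:limit}, and the change of variables and of measure
in Lemma \ref{lem:root}, are adapted from \cite[Lemmas 3.4--3.6]{RV}.
Lemma \ref{lem:sturm} is a form of classical oscillation theory, and a rotation
tuned to the Dirichlet condition also appears in \cite{DL}. The Euler scheme goes
back to Maruyama \cite{M}. The idea of deducing convergence of solutions from
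convergence of the driving noise is developed in general by Kurtz and Protter
\cite{KP}. We use none of these results as a black box. Besides textbook analysis
and It\^o calculus, we need only the invariance principle for sums of independent
vectors, recalled in Section \ref{sec:transfer}.

\subsection{Plan of the paper}

Theorem \ref{thm:transfer} is proved in Section \ref{sec:transfer}.
Section \ref{sec:phase} treats the phase function and gives
Corollary \ref{cor:points}. Theorem \ref{thm:shape} is proved in
Section \ref{sec:shape}.

\section{Evolution of the transfer matrices}\label{sec:transfer}

We use the following form of the Riemann--Lebesgue lemma. If $|\zeta_n|=1$,
$\zeta_n\to\zeta\ne1$ and $f_n\to f$ in $L^1[0,1]$, then
\begin{equation}\label{RL}
\sup_{t\le1}\Big|\int_0^t\zeta_n^{\fl{ns}}f_n(s)\,ds\Big|\longrightarrow0.
\end{equation}
By $L^1$ approximation it suffices to check this when $f_n=f$ is the indicator of
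an interval, and then summing a geometric series gives the bound $O(1/n)$.

We also use the \emph{invariance principle} (a special case of
\cite[Theorem 7.1.4]{EK}). For each $n$ let $\xi_{1,n},\dots,\xi_{n,n}$ be
independent centered vectors in $\R^d$, with
$\sum_\ell\E|\xi_{\ell,n}|^3\to0$. Let $G$ be a continuous centered Gaussian
process with independent increments. If for every $t$ the covariance of
$G_n(t)=\sum_{\ell\le nt}\xi_{\ell,n}$ tends to that of $G(t)$, then
$G_n\Rightarrow G$ in $D[0,1]$. By Skorokhod's representation theorem, there are
then copies for which $G_n\to G$ uniformly, almost surely.

\subsection{The driving noise}

Put $X_n^\lambda(t)=Z_n^{-1}Q^\lambda_{\fl{nt}}Z_n$. Since
$T(E_n+\epsilon)=\left(\begin{smallmatrix}1&\epsilon\\0&1\end{smallmatrix}\right)T(E_n)$,
diagonalizing $T(E_n)$ gives
\[
X_n^\lambda\Big(\frac\ell n\Big)
=\Big(I+\frac{i\rho_n\epsilon_\ell}{2}O_\ell\Big)X_n^\lambda\Big(\frac{\ell-1}n\Big),
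\qquad O_\ell=\begin{pmatrix}1&-z_n^{2\ell}\\ \bar z_n^{2\ell}&-1\end{pmatrix}.
\]
In other words,
\begin{equation}\label{linear}
X_n^\lambda(t)=I+\int_{(0,t]}dS_n^\lambda(s)\,X_n^\lambda(s-),
\end{equation}
where, with $B_n(t)=-\sum_{\ell\le nt}v_{\ell,n}$ and
$W_n(t)=i\sum_{\ell\le nt}z_n^{2\ell}v_{\ell,n}$,
\[
S_n^\lambda(t)=\frac{i\lambda}{2n}\sum_{\ell\le nt}O_\ell
+\frac{\rho_n}{2}\begin{pmatrix}iB_n(t)&W_n(t)\\
\overline{W_n(t)}&-iB_n(t)\end{pmatrix}.
\]
The SDE \eqref{sde} is the case $n=\infty$ of \eqref{linear}, if we put
$X^\lambda_\infty=Z^{-1}Q^\lambda Z$ and
\[
S_\infty^\lambda(t)=\frac{i\lambda t}{2}\begin{pmatrix}1&0\\0&-1\end{pmatrix}
+\frac{\rho}{2}\begin{pmatrix}iB(t)&W(t)\\ \overline{W(t)}&-iB(t)\end{pmatrix},
\qquad (B,W)(t)=\sigma\int_0^tg\,d(\cB,\cW).
\]
Write $\|F\|_R=\sup_{|\lambda|\le R,\,t\le1}|F^\lambda(t)|$.

\begin{lemma}\label{lem:noise}
There is a coupling in which, almost surely, $\|S_n-S_\infty\|_R\to0$ for all $R$.
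\end{lemma}

\begin{proof}
The drifts converge by \eqref{RL}, because $z^2\ne1$. The covariance of
$(B_n(t),W_n(t))$ is determined by
\[
\E B_n^2=\E|W_n|^2=\Gamma_0,\quad \E B_nW_n=-i\Gamma_1,\quad
\E W_n^2=-\Gamma_2,\qquad
\Gamma_p:=\sum_{\ell\le nt}z_n^{2p\ell}\,\E v_{\ell,n}^2 .
\]
By dominated convergence, $g(\fl{ns}/n)^2\to g(s)^2$ in $L^1$. Hence
$\Gamma_p\to\sigma^2\int_0^tg^2$ if $p=0$, or if $p=2$ and $E=0$. In the other
cases $z^{2p}\neq1$, and $\Gamma_p\to0$ by \eqref{RL}. These limits give the
covariance of $(B(t),W(t))$. Since $\E v_{\ell,n}^2\le\sigma^2n^{-2\eta}$, we also
have $\sum_\ell\E|v_{\ell,n}|^3=O(n^{-\eta})$. The invariance principle now gives
the coupling. Note that $B_n$ determines $H_n$, and $(B,W)$ determines
$(\cB,\cW)$.
\end{proof}

\subsection{Approximation by a bounded number of factors}

Fix $m\ge1$. For $t\in(0,1]$ let $\underline t$ be the largest multiple of $1/m$
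strictly below $t$. For $n\le\infty$ define the Euler approximation
\[
X^\lambda_{n,m}(0)=I,\qquad
X^\lambda_{n,m}(t)=\big(I+S_n^\lambda(t)-S_n^\lambda(\underline t)\big)
X^\lambda_{n,m}(\underline t).
\]
It is a product of at most $m$ factors, and a polynomial in $\lambda$.

\begin{lemma}\label{lem:euler}
For $n=\infty$, equation \eqref{linear} has a unique strong solution, with a
jointly continuous version that is entire in $\lambda$. For each $R>0$ there is a
constant $C$ such that
\[
\E\|X_n-X_{n,m}\|_R^2\le C\delta,\qquad
\delta:=\Big(\frac1m+\frac1n\Big)^{2\eta},\qquad
\text{for all $m<\infty$ and $n\le\infty$.}
\]
\end{lemma}

\begin{proof}
First fix $n\le\infty$ and $|\lambda|\le2R$, and abbreviate $S=S_n^\lambda$,
$X=X_n^\lambda$, $\hat X=X_{n,m}^\lambda$. Constants will not depend on
$n,m,\lambda$. Let $c(t)=\int_0^{\fl{nt}/n}g^2$, with upper limit $t$ if
$n=\infty$. On an interval of length $1/m$ the function $c$ increases by at most
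$\delta/(2\eta)$.

As $g\ge1$ is nondecreasing, the variation of the drift of $S$ and the variance
of its martingale part are both dominated by $C\,dc$. Apply Cauchy--Schwarz to
the drift, and Doob's inequality and the It\^o isometry to the martingale. For
$Y$ predictable in the filtration of $S$, this gives
\begin{equation}\label{doob}
\E\sup_{t'\le t}\Big|\int_{(0,t']}dS\,Y\Big|^2
\le C\int_{(0,t]}\E|Y(s)|^2\,dc(s).
\end{equation}
For $n=\infty$, Picard iteration with \eqref{doob} gives the unique solution on
$[0,1]$, and $\E\sup|X|^2<\infty$. For $\hat X$, and for $X$ when $n<\infty$, this
moment is finite because the factors are independent. We may therefore use
Gronwall's lemma: a bounded nondecreasing $f\ge0$ with
$f(t)\le a+C\int_{(0,t]}f(s-)\,dc(s)$ satisfies $f(1)\le ae^{Cc(1)}$.

Since $\hat X(t)=I+\int_{(0,t]}dS(s)\hat X(\underline s)$, \eqref{doob} and
Gronwall's lemma give $\E\sup|\hat X|^2\le C$. Applying \eqref{doob} on a single
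grid interval then gives $\E|\hat X(s-)-\hat X(\underline s)|^2\le C\delta$. Now
\[
(X-\hat X)(t)=\int_{(0,t]}dS(s)
\Big[(X-\hat X)(s-)+\hat X(s-)-\hat X(\underline s)\Big].
\]
So $f(t)=\E\sup_{s\le t}|(X-\hat X)(s)|^2$ satisfies
$f(t)\le C\delta+C\int_{(0,t]}f(s-)\,dc(s)$, and hence
\begin{equation}\label{onelambda}
\E\sup_{t\le1}|X^\lambda_n(t)-X^\lambda_{n,m}(t)|^2\le C\delta,
\qquad|\lambda|\le2R.
\end{equation}

If $F^\lambda(t)$ is entire in $\lambda$, Cauchy's formula on the circle
$|\lambda|=2R$ gives
\[
\E\|F\|_R^2\le4\sup_{|\lambda|=2R}\E\sup_{t\le1}|F^\lambda(t)|^2 .
\]
Together with \eqref{onelambda}, this proves the bound for $n<\infty$. For
$n=\infty$ take $F=X_{\infty,m}-X_{\infty,m'}$. We see that $(X_{\infty,m})_m$ is
Cauchy in mean square for every norm $\|\cdot\|_R$. Its limit is jointly
continuous and entire in $\lambda$, is a version of $X_\infty$ by
\eqref{onelambda}, and satisfies the bound.
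\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Use the coupling of Lemma \ref{lem:noise}. For fixed $m$ each factor of $X_{n,m}$
converges, so $\|X_{n,m}-X_{\infty,m}\|_R\to0$ almost surely.
Lemma \ref{lem:euler} concerns one $n$ at a time, so it holds in any coupling. By
the triangle and Markov inequalities,
\[
\limsup_{n\to\infty}\mathbb P\big(\|X_n-X_\infty\|_R>\varepsilon\big)
\le C\varepsilon^{-2}m^{-2\eta}.
\]
Let $m\to\infty$, and recall that $Z_n\to Z$.
\end{proof}

\section{The phase function and its limit}\label{sec:phase}

\subsection{The discrete phase}

For real $\lambda$ let $u_\ell=u_\ell^\lambda$ solve
\[
u_{\ell+1}=(E_n+\epsilon_\ell)u_\ell-u_{\ell-1},\qquad u_0=0,\quad u_1=1.
\]
Then $E_n+\lambda/(\rho_nn)$ is an eigenvalue exactly when $u_{n+1}=0$, and in that
case $(u_1,\dots,u_n)$ is an eigenvector. Put
\[
q_\ell=q^\lambda_\ell:=(Z_n^{-1}Q_\ell^\lambda)_{11}=z_n^\ell(u_{\ell+1}-z_nu_\ell).
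\]
From this formula,
\begin{equation}\label{uq}
u_\ell=-\rho_n\Im(\bar z_n^{\ell}q_\ell),\qquad
u_{\ell+1}=-\rho_n\Im(\bar z_n^{\ell+1}q_\ell),\qquad
q_\ell=q_{\ell-1}+\epsilon_\ell z_n^\ell u_\ell .
\end{equation}
Two consecutive values of $u$ cannot both vanish, so $q_\ell\ne0$ for all real
$\epsilon_1,\dots,\epsilon_\ell$. Shrinking $\epsilon_\ell$ to $0$ shows that the
whole segment $[q_{\ell-1},q_\ell]$ avoids $0$. Therefore
\[
\Theta_n(\lambda):=2\sum_{\ell=1}^n\operatorname{Arg}(q_\ell/q_{\ell-1}),
\qquad\operatorname{Arg}\in(-\pi,\pi),
\]
depends smoothly on $(\epsilon_1,\dots,\epsilon_n)\in\R^n$. It is twice the change
of argument along the polygon $q_0=1,q_1,\dots,q_n$. By \eqref{uq},
\begin{equation}\label{eigen}
E_n+\frac{\lambda}{\rho_nn}\text{ is an eigenvalue of }H_n
\iff\Theta_n(\lambda)\in2(n+1)k_n+2\pi\Z .
\end{equation}

\begin{lemma}\label{lem:sturm}
We have
\begin{equation}\label{wronskian}
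\Theta_n'(\lambda)=\frac{1}{|q_n|^2}\cdot\frac{2}{\rho_n^2n}\sum_{\ell=1}^nu_\ell^2>0 .
\end{equation}
If $k_n=\pi j/(n+1)$ with $1\le j\le n$, then $\rho_nn(\mu_j-E_n)$ is the unique
zero of $\Theta_n$.
\end{lemma}

\begin{proof}
Let a dot denote $\partial_\lambda$, and put
$w_\ell=\dot u_{\ell+1}u_\ell-u_{\ell+1}\dot u_\ell$. The recursion gives $w_0=0$
and $w_\ell=w_{\ell-1}+u_\ell^2/(\rho_nn)$. Also
$\Im(\dot q_n\bar q_n)=w_n/\rho_n$. Since $\Theta_n'=2\Im(\dot q_n/q_n)$, we get
\eqref{wronskian}.

For the second claim, replace the potential $v$ by $sv$, $0\le s\le1$. The $j$-th
eigenvalue $\mu_j(s)$ is continuous in $s$. The phase at this eigenvalue is
computed from $\epsilon_\ell=\mu_j(s)-E_n-sv_{\ell,n}$, so it is continuous too.
By \eqref{eigen} it lies in $2\pi\Z$, so it is constant. At $s=0$ we have
$\mu_j(0)=2\cos\frac{\pi j}{n+1}=E_n$, so every $\epsilon_\ell$ vanishes and the
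phase is $0$.
\end{proof}

\subsection{Passing to the limit}

From now on $E_n\to E$ with $0<|E|<2$, and we use the coupling of
Theorem \ref{thm:transfer}. To prove convergence in distribution, it suffices to
prove it along a further subsequence of any given subsequence. We may therefore
assume that \eqref{conv} holds almost surely, for all $R$.

Then $Q^\lambda(t)\in SL_2(\R)$ for all real $\lambda$ and all $t$, since the same
is true of $Q_\ell^\lambda$. So
$q^\lambda(t):=(Z^{-1}Q^\lambda(t))_{11}=Q^\lambda_{11}(t)-zQ^\lambda_{21}(t)$
does not vanish on $\R\times[0,1]$, and we can write
\[
q^\lambda(t)^2=e^{r^\lambda(t)+i\theta^\lambda(t)},\qquad
r^\lambda(0)=\theta^\lambda(0)=0,
\]
with $r,\theta$ real and jointly continuous. Put
\[
\Theta(\lambda)=\theta^\lambda(1),\qquad J(r)=\int_0^1e^{r(y)-r(1)}\,dy .
\]

\begin{lemma}\label{lem:limit}
Almost surely the following hold.
\begin{enumerate}
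\item Whenever $\lambda_n\to\lambda$ in $\R$,
\[
\frac2{\rho_n^2}\big(u^{\lambda_n}_{\fl{nt}}\big)^2dt\to e^{r^\lambda(t)}dt
\ \text{ weakly},\qquad
\frac{2}{\rho_n^2n}\sum_{\ell=1}^n\big(u_\ell^{\lambda_n}\big)^2
\to\int_0^1e^{r^\lambda(t)}dt .
\]
\item $\Theta_n\to\Theta$ pointwise, and $\Theta'(\lambda)=J(r^\lambda)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{uq},
$2u_\ell^2/\rho_n^2=|q_\ell|^2-\Re(\bar z_n^{2\ell}q_\ell^2)$. Moreover
$q^{\lambda_n}_{\fl{nt}}\to q^\lambda(t)$ uniformly in $t$. Against a continuous
test function the oscillating term disappears by \eqref{RL}, which gives the first
limit. The second follows by taking total masses, as the term $\ell=n$ is
$O(1/n)$.

The polygon $q^\lambda_0,\dots,q^\lambda_n$ converges uniformly to the path
$q^\lambda(\cdot)$, which avoids $0$. Hence the changes of argument converge, that
is, $\Theta_n(\lambda)\to\Theta(\lambda)$. The entire functions
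$\lambda\mapsto q_n^\lambda$ converge locally uniformly, so their derivatives
converge too. Thus
$\Theta_n'=2\Im(\dot q_n/q_n)\to2\Im(\dot q(1)/q(1))=\Theta'$. By
\eqref{wronskian} and part (1), this limit equals $J(r^\lambda)$.
\end{proof}

\begin{lemma}\label{lem:law}
The phase $\theta^\lambda$ solves \eqref{theta}, and
$r^0(t)=\beta_{V(t)}+\frac12V(t)$ for a standard Brownian motion $\beta$. For each
$s\in\R$,
\begin{equation}\label{shift}
\big(\Theta(\lambda+s)-s,\ r^{\lambda+s}\big)_{\lambda\in\R}
\overset d=\big(\Theta(\lambda),\ r^{\lambda}\big)_{\lambda\in\R}.
\end{equation}
Almost surely, $\Theta$ is an increasing bijection of $\R$.
\end{lemma}

\begin{proof}
For real $\lambda$ the first column of $Z^{-1}Q^\lambda$ is $(q,\bar q)$, so
\eqref{sde} gives
\begin{equation}\label{qsde}
dq=\frac{i\lambda}2q\,dt+\frac{\sigma\rho g}{2}\,(iq\,d\cB+\bar q\,d\cW),
\qquad q(0)=1.
\end{equation}
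Since $(d\cW)^2=0$, It\^o's formula for $2\log q$ gives
\[
dr+i\,d\theta=i\lambda\,dt+\sigma\rho g\,\big(i\,d\cB+e^{-i\theta}d\cW\big)
+\tfrac14\sigma^2\rho^2g^2\,dt .
\]
The imaginary part is \eqref{theta}. The real part says that $r-V/2$ is a
continuous martingale with quadratic variation $V$. It is thus a Brownian motion
run at time $V$.

The processes $e^{-ist/2}q^{\lambda+s}(t)$, $\lambda\in\R$, solve \eqref{qsde}
with $\cW$ replaced by $\int e^{-ist}d\cW(t)$. This is again a standard complex
Brownian motion independent of $\cB$, so uniqueness gives \eqref{shift}. In
particular $\Theta(s)\overset d=\Theta(0)+s$. As $\Theta$ is increasing, it follows
that $\Theta(s)\to\pm\infty$ almost surely as $s\to\pm\infty$.
\end{proof}

The continuous increasing functions $\Theta_n$ thus converge pointwise to an
increasing bijection of $\R$. Consequently, almost surely,
\begin{equation}\label{inverse}
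s_n\to s\quad\Longrightarrow\quad\Theta_n^{-1}(s_n)\to\Theta^{-1}(s),
\end{equation}
where the left-hand inverse is defined for all large $n$.

\begin{proof}[Proof of Corollary \ref{cor:points}]
Take $E_n=E$, and pass to a subsequence along which
$\phi_n=\arg(z^{2n+2})\in[0,2\pi)$ converges to some $\phi$. By \eqref{eigen},
\eqref{inverse} and monotonicity,
\[
\Lambda_n-\phi_n=\Theta_n^{-1}(\phi_n+2\pi\Z)-\phi_n\longrightarrow
\{\lambda:\Theta(\lambda+\phi)-\phi\in2\pi\Z\}
\]
vaguely, almost surely. By \eqref{shift} the limit has the law of $\eta Sch$,
whatever $\phi$ is.
\end{proof}

\section{The shape of the eigenfunctions}\label{sec:shape}

\subsection{The profile at the zero of the phase}

\begin{lemma}\label{lem:root}
Let $\lambda_*=\Theta^{-1}(0)$. The probability measure on $[0,1]$ with density
proportional to $e^{r^{\lambda_*}(t)}$ has the law of $\nu_E$.
\end{lemma}

\begin{proof}
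The zero of $\Theta(\cdot+s)-s$ is $\Theta^{-1}(s)-s$. So by \eqref{shift} the law
of $r^{\Theta^{-1}(s)}$ does not depend on $s$. Let $F\ge0$ be measurable on
$C[0,1]$. Average over $s\in[0,1]$, substitute $s=\Theta(\lambda)$, and use
\eqref{shift} once more:
\begin{align*}
\E F(r^{\lambda_*})&=\E\int_0^1F\big(r^{\Theta^{-1}(s)}\big)\,ds
=\int_\R\E\big[\mathbf 1_{[0,1]}(\Theta(\lambda))\,F(r^\lambda)J(r^\lambda)\big]\,d\lambda\\
&=\int_\R\E\big[\mathbf 1_{[0,1]}(\Theta(0)+\lambda)\,F(r^0)J(r^0)\big]\,d\lambda\\
&=\E\big[F(r^0)J(r^0)\big]
=\int_0^1\E\big[F(r^0)\,e^{r^0(y)-r^0(1)}\big]\,dy .
\end{align*}
For fixed $y$, the weight
\[
e^{r^0(y)-r^0(1)}
=\exp\Big(-(\beta_{V(1)}-\beta_{V(y)})-\tfrac12\big(V(1)-V(y)\big)\Big)
\]
is the Cameron--Martin density that gives $\beta$ the drift $-1$ on
$[V(y),V(1)]$. Under this weight, $\beta_x+x/2$ is a Brownian motion with drift
$\frac12$ before time $V(y)$ and $-\frac12$ after it. So the process
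$r^0(t)-r^0(y)$ has the law of
\[
\cZ_{V(t)-V(y)}-\tfrac12|V(t)-V(y)|,\qquad 0\le t\le1.
\]
The constant $r^0(y)$ cancels on normalizing, and the integral over $y$ supplies
the uniform variable $U$ in \eqref{shape}.
\end{proof}

\subsection{Proof of the joint scaling limit}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
(1) Take $k_n=\pi j_n/(n+1)$. Then $E_n\to E=2\cos\pi\kappa$ and $0<|E|<2$. By
Lemma \ref{lem:sturm} and \eqref{inverse},
\[
\lambda_n:=\rho_nn(\mu_{j_n}-E_n)=\Theta_n^{-1}(0)\longrightarrow\lambda_* .
\]
In particular $\mu_{j_n}\to E$. By Lemma \ref{lem:limit}(1),
\[
n|\psi^{\mu_{j_n}}(\fl{nt})|^2dt
=\frac{\big(u^{\lambda_n}_{\fl{nt}}\big)^2dt}
{\frac1n\sum_{\ell=1}^n\big(u_\ell^{\lambda_n}\big)^2}
\longrightarrow\frac{e^{r^{\lambda_*}(t)}\,dt}{\int_0^1e^{r^{\lambda_*}(s)}\,ds}.
\]
By Lemma \ref{lem:root} the limit has the law of $\nu_E$.

(2) Let $\kappa$ be uniform on $(0,1)$ and independent of $H_n$. Then
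$\lceil n\kappa\rceil$ is uniform on $\{1,\dots,n\}$, and $2\cos\pi\kappa$ has the
arcsine law. Fix a bounded continuous test function. By (1), its conditional
expectation given $\kappa$ converges for every $\kappa\neq\frac12$. Bounded
convergence completes the proof.
\end{proof}

\end{document}
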